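# Measuring Group Bias in Federated Learning: When Summary Statistics Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A federated server can estimate the global bias of a model in two ways. It can use the bias measured by one client, which requires homogeneous clients, or it can combine summary statistics from all clients. We prove that the two approaches have essentially the same reach. For every metric that is Lipschitz in total variation, three quantities agree: the bits per client needed under arbitrary heterogeneity, the number of records at which a homogeneous client's local value approximates the global one, and the sample complexity of the best centralized estimator. They agree up to logarithmic factors, powers of the accuracy parameter, and a constant factor in the accuracy. The lower bound holds for all interactive protocols that are deterministic or resist tampering, and one deterministic round attains it. Along the way we show that, at fixed accuracy, no estimator of a Lipschitz functional saves more than a logarithmic factor of samples over the plug-in estimator. We also prove that any exact summary, of any metric, can be replaced by polynomially many aggregated counts.

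## 1 Introduction

Federated learning [2] keeps the training records with the clients, but the fairness of the resulting model is a property of the pooled records. Wang, Payani, Lee and Kompella [1] examined two ways across this gap. They showed that local fairness controls global fairness when the clients are nearly homogeneous. They also showed that for *proper group-based* metrics, a few statistics from each client determine the global value under any heterogeneity. They asked how to treat calibration, multi-class outcomes and multiple group variables.

Behind these questions lies a more general one: *which metrics can be obtained from summary statistics at all?* A list of examples cannot settle it, because a summary may be any function of a client's data and may depend on earlier messages.

We answer the question for all metrics that change little when a small fraction of the records changes. The answer connects the two approaches of [1]. A metric has short summaries under arbitrary heterogeneity if and only if small homogeneous clients already see its global value.

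We make three contributions.

1. We characterize the cost of summary statistics. If $c$ bits per client suffice for error $\varepsilon$, then the local value on $O(c/\varepsilon^2)$ IID records is within $3\varepsilon$ of the global value in expectation. Conversely, if $s$ IID records suffice, then so does one message of $O(s\varepsilon^{-2}\log^2 n)$ bits per client, where $n$ is the number of possible records.
2. We show that this cost also matches the minimax sample complexity. Whatever any estimator achieves with $s$ records, the plug-in estimator nearly achieves with $O(s\log s)$. The logarithm is necessary. No symmetry, additivity or convexity of the metric is assumed.
3. We determine the structure of exact summaries. Any metric, even a discontinuous one, that has an exact $c$-bit summary can be computed from $\mathrm{poly}(c,\log n)$ adaptively chosen counts, each of which is a sum over clients.

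## 2 Preliminaries

### 2.1 Federated learning

A record consists of predictors, sensitive attributes and a response. Records lie in a finite set $\mathcal Z$ of $n\ge2$ *types*, so one record takes $\lceil\log_2n\rceil$ bits. Client $k\in\{1,\dots,K\}$ holds $N_k$ records with empirical distribution $P_k$. The sizes are public. With $N=\sum_kN_k$ and $w_k=N_k/N$, the pooled distribution is $P_{\rm pool}=\sum_kw_kP_k$.

We write $\hat P_s$ for the empirical distribution of $s$ IID draws from $P$, and $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$. The letter $C$ and the notation $O(\cdot)$ denote absolute constants.

### 2.2 Group fairness

Once the model is fixed, a fairness metric is a real function $F$ of the data distribution. Its local values are $F(P_k)$ and its global value is $F(P_{\rm pool})$.

Statistical parity, equal opportunity and the calibration metric of [1] all have the form $|a_0/b_0-a_1/b_1|$, where $a_j\le b_j$ are probabilities of events in group $j$. Many other metrics are not functions of a few probabilities. Examples are calibration across all score values, distances between score distributions, ranking disparities, and the worst disparity over a rich family of subgroups.

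## 3 Problem formulation

**Definition 3.1 (Stable metrics).** A metric $F$ is *stable* if $|F(P)-F(Q)|\le\mathrm{TV}(P,Q)$ for all $P,Q$.

The range of a stable metric is an interval of length at most one. Any Lipschitz metric becomes stable after rescaling. For instance, if the denominators in $|a_0/b_0-a_1/b_1|$ are truncated below at $\rho$, the metric is $4/\rho$-Lipschitz. Maxima and averages of stable metrics are stable, so any number of classes and group variables is allowed.

**Definition 3.2 (Local gap and minimax risk).** Let
$$R(s)=\sup_P\mathbb E|F(\hat P_s)-F(P)|,\qquad M(s)=\inf_T\sup_P\mathbb E|T(Z_1,\dots,Z_s)-F(P)|,$$
where $T$ ranges over all estimators based on $s$ IID records from $P$.

Thus $R(s)$ is the gap between local and global fairness in a large homogeneous federation with $s$ records per client.

A deterministic protocol with *$c$ bits per client* is a binary tree of depth at most $cK$. At each internal node, one client broadcasts a bit that depends on its data. Each leaf carries an output. There is no limit on rounds or computation. A randomized protocol $\Pi$ is a distribution over such trees.

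For an input $x$, meaning the lists of records of all clients, we write $F(x)$ for the global value. For inputs with the same sizes, $h(x,x')$ is the fraction of the $N$ records in which they differ.

**Definition 3.3 (Error of a protocol).** Let
$$\mathrm{err}(\Pi)=\max_x\ \mathbb E_\Pi\max_{x'}\bigl\{|\Pi(x')-F(x)|-h(x,x')\bigr\}.$$
Let $A_K(c)$ be the infimum of this error over protocols with $c$ bits per client, in the worst case over $N_1,\dots,N_K$.

For a deterministic protocol and a stable metric, $\mathrm{err}(\Pi)$ is exactly the worst-case error $\max_x|\Pi(x)-F(x)|$. For a randomized protocol, the definition also asks for resistance to tampering. Clients who see the coins and then edit some records should gain no more than the fraction they edit.

We study two questions.

1. How is the cost of summary statistics related to the reliability of local fairness values?
2. Can more elaborate estimators or summaries do substantially better than local values and counts?

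Section 4 answers the first and Section 5 the second. All proofs are in the appendix.

## 4 Summary statistics and local fairness

Our first result turns any protocol into a guarantee for local values.

**Theorem 4.1 (Summaries imply that local is close to global).** Let $F$ be stable. For all $K\ge2$ and $c,s\ge1$,
$$R(s)\le2\left\lceil\frac{\log n}{\log K}\right\rceil A_K(c)+3\sqrt{\frac cs}.$$
In particular, $R(s)\le2A_K(c)+3\sqrt{c/s}$ when $K\ge n$.

The idea is that a client which sends far fewer bits than it has records reveals little about them. Each client can therefore replace its data by a near-copy of one common fresh sample without changing the transcript. The pooled data then resemble that single sample, while the output stays the same.

Even for two clients, the theorem loses only a factor $\log n$ in accuracy. This dependence on $K$ is optimal.

**Proposition 4.2.** For all large $n$ there is a stable metric with $R(\lfloor\sqrt n\rfloor)\ge\frac12-o(1)$ and, for some $c=O(\log\log n)$ and every $K$, $A_K(c)\le(1+\ln K)/\ln n$.

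The converse of Theorem 4.1 holds with a very simple protocol.

**Theorem 4.3 (If local is close to global, summaries exist).** Let $F$ be stable, $s\ge1$ and $0<\varepsilon<1$. There is a deterministic one-round protocol with $O(s\varepsilon^{-2}\log^2n)$ bits per client and error at most $R(s)+\varepsilon$. This holds for every number of clients and all local datasets.

To describe the protocol, let $\bar F(P)=\mathbb EF(\hat P_s)$. For $y\in\mathcal Z^{s-1}$, define the test function
$$g_y(z)=sF\Bigl(\tfrac1s(\delta_z+\delta_{y_1}+\dots+\delta_{y_{s-1}})\Bigr),$$
and put $\|P-Q\|_{\mathcal G}=\max_y|\mathbb E_Pg_y-\mathbb E_Qg_y|$.

> **Algorithm 1 (Universal summary).** Set $m=\lceil s\ln n/\varepsilon^2\rceil$.
>
> *Client $k$:* send the lexicographically first list of $m$ types whose empirical distribution $Q_k$ satisfies $\|Q_k-P_k\|_{\mathcal G}\le\varepsilon$.
>
> *Server:* output $\bar F\bigl(\sum_kw_kQ_k\bigr)$.

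**Remark 4.4 (The role of tampering).** Theorem 4.1 is false for shared coins if tampering is ignored. The distance $F(P)=\mathrm{TV}(P,\mathrm{Unif})$ has $R(s)\ge1-s/n$, yet Indyk's $\ell_1$ sketch [14] estimates it with $\mathrm{poly}(1/\varepsilon,\log n)$ bits. The theorem shows that every shortcut of this kind can be manipulated by clients who know the coins.

## 5 Beyond local values

The local value is only the plug-in estimator, and better estimators exist for some metrics. The next theorem limits what they can gain.

**Theorem 5.1 (Local values are nearly optimal).** Let $F$ be stable. For all $s,m\ge1$,
$$R(m)\le2M(s)+C\left(\frac{s\log(2s)}m+\frac1{\sqrt m}\right).$$

The bound does not depend on $n$, and its logarithm cannot be removed. At any fixed accuracy, $\mathrm{TV}(P,\mathrm{Unif})$ can be estimated from $O(n/\log n)$ records [16, 18], whereas $R(m)\ge1-m/n$.

We can now state the characterization. Let $c(\varepsilon)$ be the least integer $c\ge1$ with $A_K(c)\le\varepsilon$ for all $K$. Let $s_{\rm loc}(\varepsilon)$ and $s_{\rm opt}(\varepsilon)$ be the least $s\ge1$ with $R(s)\le\varepsilon$ and $M(s)\le\varepsilon$, respectively. Theorems 4.1, 4.3 and 5.1 immediately give the following.

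**Corollary 5.2 (Bits and samples are equivalent).** For every stable metric and $0<\varepsilon<1$,
$$s_{\rm loc}(3\varepsilon)\le\frac{C\,c(\varepsilon)}{\varepsilon^2},\qquad c(2\varepsilon)\le\frac{C\,s_{\rm loc}(\varepsilon)\log^2n}{\varepsilon^2},$$
$$s_{\rm opt}(\varepsilon)\le s_{\rm loc}(\varepsilon),\qquad s_{\rm loc}(3\varepsilon)\le\frac{C\,s_{\rm opt}(\varepsilon)\log(2s_{\rm opt}(\varepsilon))}{\varepsilon}+\frac C{\varepsilon^2}.$$

Interaction therefore helps little. Suppose that $c$ bits per client give error $\varepsilon$ for every $K$, with any number of rounds. Then one deterministic round with $O(c\,\varepsilon^{-4}\log^2n)$ bits per client gives error $4\varepsilon$.

The statistics used in [1] have two further properties: they are exact, and they add across clients. We show that the first property leads to the second.

Fix $N$, and let $F$ be any function of multisets of $N$ records. An *exact $c$-bit summary* is a map $\sigma$ from multisets to $\{0,1\}^c$ such that $\sigma(x)$ and $y$ determine $F(x+y)$ whenever $|x|+|y|=N$. A *count* is the number of pooled records whose type lies in a set chosen by the server.

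**Theorem 5.3 (Exact summaries reduce to counts).** If $F$ has an exact $c$-bit summary, $c\ge1$, then a deterministic server can compute $F$ exactly from $O(c^4\log^4n)$ adaptively chosen counts.

No stability is assumed, and the number of counts does not depend on $N$ or $K$. Each count is a sum over clients, so it can be collected by secure aggregation [24]. What the server sees then depends only on the pooled data.

## 6 Applications

### 6.1 Calibration and multi-class parity

Let $\mathcal Z=\{1,\dots,r\}\times\mathcal T$. The first coordinate is a *cell*, such as a score value or a predicted class. The second holds the group and the response. Consider
$$F(P)=\sum_{u=1}^r\varphi\bigl(P(u,\cdot)\bigr),$$
where $\varphi:\mathbb R_+^{\mathcal T}\to\mathbb R$ satisfies $\varphi(ty)=t\varphi(y)$ for $t\ge0$ and $|\varphi(y)-\varphi(y')|\le\frac12\|y-y'\|_1$. Such a metric is stable.

**Corollary 6.1 (Dichotomy).** If $\varphi$ is linear, then $c(\varepsilon)=O(\log(2/\varepsilon))$. Otherwise there is $\gamma>0$, depending only on $\varphi$, such that $c(\gamma/4)\ge\gamma^2\lfloor\gamma r/4\rfloor/144$.

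The second case includes the calibration gap summed over $r$ score values, for which
$$\varphi=\frac13\cdot\frac{b_0b_1}{b_0+b_1}\left|\frac{a_0}{b_0}-\frac{a_1}{b_1}\right|.$$
Here $b_j$ is the mass of group $j$ in the cell, and $a_j$ is the part of it with positive response. It also includes $r$-class statistical parity in the form $\varphi=\frac12|b_0-b_1|$. Each needs $\Omega(r)$ bits per client, even at constant accuracy.

### 6.2 Globally fair training

Let $L(f,P)$ be a training objective, such as prediction loss plus a fairness penalty. The *excess* of a model $f$ at $P$ is $L(f,P)-\inf_{f'}L(f',P)$.

**Corollary 6.2 (One-round training).** Suppose that, for each fixed $f$, the function $L(f,\cdot)$ is stable and has $R(s)\le\varepsilon$. Suppose also that some deterministic centralized learner, given $s$ IID records, has expected excess at most $\varepsilon$ for every $P$. Then one round with $O(s\varepsilon^{-2}\log^2n)$ bits per client yields a model with excess at most $5\varepsilon$ at $P_{\rm pool}$, under arbitrary heterogeneity.

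The penalty need not be proper, convex or differentiable, and it may involve any number of classes and group variables. The comparison is with the global optimum.

### 6.3 Streaming

**Corollary 6.3.** Let $F$ be stable. A deterministic one-pass algorithm can estimate $F$ within $2\varepsilon$ on streams of length at most $N\ge2$, storing $O(s_{\rm loc}(\varepsilon)\,\varepsilon^{-2}\log^2n\log^3N)$ bits between updates. Conversely, suppose that a deterministic $p$-pass algorithm with $S\ge1$ bits has error $\varepsilon$ on streams of length $n\lceil9pS/\varepsilon^2\rceil$. Then $s_{\rm loc}(3\varepsilon)\le\lceil9pS/\varepsilon^2\rceil$.

## 7 Past works

The relation between local and global fairness is studied in [1, 4, 5], and algorithms for particular metrics are given in [1, 3, 6, 7]. These works fix a metric or a family of metrics. They do not characterize the metrics that admit summaries.

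Deterministic communication bounds are known for specific problems, including frequency moments [8] and range counting, where Huang and Yi [9] use discrepancy. Kane, Livni, Moran and Yehudayoff [10] treat distributed classification. Blais, Canonne and Gur [11] turn distribution testers into communication protocols, which is the direction of Theorem 4.3. Our tampering requirement is in the spirit of the white-box model of Ajtai et al. [12]. We know of no earlier equivalence between communication and sample complexity for general Lipschitz functionals. The proof of Theorem 4.1 uses the blowing-up phenomenon [25, 26]. Theorem 4.3 and Corollary 6.3 use standard $\varepsilon$-approximations and merge-and-reduce [13], applied to tests built from the metric.

The closest predecessor of Theorem 5.1 is P. Valiant's canonical tester [15], which is optimal up to subpolynomial factors for continuous *symmetric* properties. The logarithmic gain over plug-in estimation is known for entropy, $\ell_1$ distance and other additive functionals [16–19]. Our proof uses the moment-matching method of [15–18]. The new step is a coupling whose cost is proportional to the variance of each coordinate, which lets the method apply to arbitrary functionals. Blanc and G. Valiant [20] prove a related general result, comparing corruptions of a distribution with corruptions of its sample.

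Reductions from general algorithms to linear sketches are known when updates can cancel, over the integers [21] or modulo an integer [22]. Theorem 5.3 concerns ordinary datasets of a fixed size, where nothing cancels. Feldman et al. [23] show that exact symmetric streaming algorithms can be made mergeable, but their merge operation is not a sum. Our proof borrows the sampling lemma behind Clarkson's algorithm [27] and the Steinitz lemma [28].

## 8 Conclusion

For stable metrics, the cost of summary statistics is governed by sample complexity, and properness plays no role. One deterministic round is nearly optimal, and local values are nearly optimal estimators. Exact summaries can always be replaced by counts.

**Limitations.** The protocols are not computationally efficient in general, and we claim no differential privacy for them. Corollary 5.2 leaves gaps of $\log^2n$ and powers of $1/\varepsilon$. Randomized protocols that do not resist tampering can be exponentially cheaper, and we do not characterize them. We also do not know an analogue of Theorem 5.3 for interactive exact protocols.

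## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

Fix a distribution $P$ and let $Y\sim P^s$. McDiarmid's inequality [26] states that if $\psi$ changes by at most $1/s$ when one coordinate changes, then $\Pr[\psi(Y)\le\mathbb E\psi-t]\le e^{-2st^2}$. Apply it to the normalized Hamming distance from a set $S\subseteq\mathcal Z^s$, with $t=\mathbb E\psi$. This gives
$$\mathbb E\,\mathrm{dist}(Y,S)\le\sqrt{\frac{\ln(1/P^s(S))}{2s}}.\tag{1}$$

Fix $\alpha>A_K(c)$. Let $\Pi$ be a protocol with error at most $\alpha$ for $K$ clients holding $s$ records each. Draw $X=(X_1,\dots,X_K)$ with all $Ks$ records IID from $P$. Take $X$, $Y$ and $\Pi$ independent.

The inputs that reach the same leaf as $X$ form a product set $S_1\times\dots\times S_K$, and this leaf has probability $\prod_kP^s(S_k)$. There are at most $2^{cK}$ leaves, so the entropy of the leaf satisfies
$$\mathbb E\sum_k\ln\frac1{P^s(S_k)}\le cK\ln2.\tag{2}$$

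Let $Y_k'$ be a point of $S_k$ nearest to $Y$. Put $\mathbf Y=(Y,\dots,Y)$ and $\mathbf Y'=(Y_1',\dots,Y_K')$. Since $Y$ is independent of the sets $S_k$, equations (1) and (2) and Jensen's inequality give
$$\mathbb E\,h(\mathbf Y,\mathbf Y')\le\sqrt{c\ln2/(2s)}.$$

By construction $\Pi(\mathbf Y')=\Pi(X)$. Hence
$$|F(X)-F(\mathbf Y)|\le|\Pi(X)-F(X)|+\bigl\{|\Pi(\mathbf Y')-F(\mathbf Y)|-h(\mathbf Y,\mathbf Y')\bigr\}+h(\mathbf Y,\mathbf Y').$$
Both $X$ and $\mathbf Y$ are independent of $\Pi$. By Definition 3.3, each of the first two terms has expectation at most $\alpha$. The pooled distribution of $\mathbf Y$ is the empirical distribution of $Y$. Thus, for independent samples of sizes $Ks$ and $s$,
$$\mathbb E|F(\hat P_{Ks})-F(\hat P_s)|\le2\alpha+\sqrt{\frac{c\ln2}{2s}}.\tag{3}$$

Let $J=\lceil\log n/\log K\rceil$, so that $K^J\ge n$. By stability and Cauchy–Schwarz,
$$\mathbb E|F(\hat P_{K^Js})-F(P)|\le\frac12\sum_z\sqrt{\frac{P(z)}{K^Js}}\le\frac1{2\sqrt s}.$$
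Apply (3) with $s,Ks,\dots,K^{J-1}s$ in place of $s$, and add the bounds:
$$\mathbb E|F(\hat P_s)-F(P)|\le2J\alpha+\frac{\sqrt{c\ln2/(2s)}}{1-2^{-1/2}}+\frac1{2\sqrt s}\le2J\alpha+3\sqrt{\frac cs}.$$
Take the supremum over $P$ and let $\alpha$ decrease to $A_K(c)$. ∎

### A.2 Proof of Proposition 4.2

Let $\phi(p)=-p\ln(p+1/n)$, $H(P)=\sum_z\phi(P(z))$ and $F=H/(\ln n+2)$. On $[0,1]$, the function $\phi$ is concave and $-1-\ln2\le\phi'\le\ln n$. The range of $\phi'$ has length at most $\ln n+2$, so $F$ is stable.

We have $P_{\rm pool}(z)+1/n\ge w_k(P_k(z)+1/n)$. Together with concavity, this gives
$$0\le H(P_{\rm pool})-\sum_kw_kH(P_k)\le\sum_kw_k\ln(1/w_k)\le\ln K.$$
Each client sends $F(P_k)$ to precision $1/\ln n$, and the server takes the weighted average. This proves the bound on $A_K$.

For uniform $P$, we have $H(P)=\ln(n/2)$. Every atom of $\hat P_s$ has mass at least $1/s$, so $H(\hat P_s)\le\ln s$. This proves the bound on $R$. ∎

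### A.3 Proof of Theorem 4.3

Changing one of $s$ records moves their empirical distribution by at most $1/s$ in total variation. Each $g_y$ therefore takes values in an interval of length one.

Draw $m$ records from $P_k$. By Hoeffding's inequality and a union bound, the probability that some test average is off by more than $\varepsilon$ is at most $2n^{s-1}e^{-2m\varepsilon^2}<1$. So the list in Algorithm 1 exists. It takes $m\lceil\log_2n\rceil$ bits.

Next we show that, for all $P$ and $Q$,
$$|\bar F(P)-\bar F(Q)|\le\|P-Q\|_{\mathcal G}.\tag{4}$$
Replace $s$ draws from $P$ by draws from $Q$, one at a time. Given the other $s-1$ records $y$, one replacement changes the expectation by $(\mathbb E_Qg_y-\mathbb E_Pg_y)/s$. Summing over the $s$ replacements proves (4).

For $Q=\sum_kw_kQ_k$, the triangle inequality gives $\|Q-P_{\rm pool}\|_{\mathcal G}\le\varepsilon$. Hence
$$|\bar F(Q)-F(P_{\rm pool})|\le\varepsilon+|\bar F(P_{\rm pool})-F(P_{\rm pool})|\le\varepsilon+R(s).\qquad∎$$

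## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

We perturb $P$ and $\hat P_m$ slightly, so that $s$ records cannot tell the two perturbed distributions apart. The following lemma does this for one coordinate. We write $\mathrm{Poi}(U)$ for the law of a Poisson variable with random mean $U$.

**Lemma B.1.** Let $W\ge0$ have mean $x$ and variance $v$, and let $L\ge1$ be an integer. There are random variables $U,V\ge0$, with $V$ coupled to $W$, such that
$$\mathbb E|U-x|+\mathbb E|V-W|\le CLv,\qquad\mathrm{TV}(\mathrm{Poi}(U),\mathrm{Poi}(V))\le CLv\,2^{-L}.$$

*Proof.* Put $D=16L$ and $\kappa=2D^2/L=512L$. Define
$$I=[x-L,x+L]\cap[0,\infty),\qquad I_0=\{y\in I:|y-x|\ge1/(4\kappa)\}.$$
Write $\|\cdot\|_I$ for the supremum norm on $I$.

*Step 1: a signed measure.* Markov's polynomial inequality states that $\|q'\|_I\le(2D^2/|I|)\|q\|_I$ for polynomials of degree at most $D$. Since $|I|\ge L$, we get $\|q'\|_I\le\kappa\|q\|_I$. Every point of $I$ is within $1/(2\kappa)$ of $I_0$, so also $\|q\|_I\le2\|q\|_{I_0}$.

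Let $W'=W$ if $W\in I$, and $W'=x$ otherwise. Then $\mathbb E|W-W'|\le v/L\le v$, and in particular $|\mathbb EW'-x|\le v$. For $q\in C^1(I)$, define $\Lambda(q)=\mathbb E[(W'-x)q(W')]$. Splitting $q(W')$ as $(q(W')-q(x))+q(x)$ gives
$$|\Lambda(q)|\le v\bigl(\|q'\|_I+\|q\|_I\bigr).\tag{5}$$

For polynomials of degree at most $D$, it follows that $|\Lambda(q)|\le4\kappa v\|q\|_{I_0}$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $I_0$ with total variation norm $\|\tau\|\le4\kappa v$ and $\int q\,d\tau=\Lambda(q)$ for all such polynomials.

Let $\nu(dy)=\tau(dy)/(y-x)$, with Jordan decomposition $\nu_+-\nu_-$. Then
$$t:=\|\nu\|\le16\kappa^2v,\qquad\int|y-x|\,d|\nu|\le4\kappa v.$$

*Step 2: the coupling.* Define
$$\mathrm{law}(U)=\frac{\delta_x+\nu_++\|\nu_-\|\delta_x}{1+t},\qquad\mathrm{law}(V)=\frac{\mathrm{law}(W')+\nu_-+\|\nu_+\|\delta_x}{1+t}.$$
Using an independent coin, set $V=W'$ with probability $1/(1+t)$. Otherwise draw $V$ independently from the rest of its law. Since $t/(1+t)\le\sqrt t$ and $\mathbb E|W-x|\le\sqrt v$,
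$$\mathbb E|U-x|+\mathbb E|V-W|\le4\kappa v+v+\sqrt{tv}\le9\kappa v.$$

*Step 3: the Poisson mixtures.* Let $g:\mathbb N\to[-1,1]$, and let $f(y)$ be the expectation of $g$ under $\mathrm{Poi}(y)$. The function $f$ is entire. Its $j$-th derivative is the expectation of the $j$-th forward difference of $g$, so $|f^{(j)}(x)|\le2^j$. Put
$$q(y)=\frac{f(y)-f(x)}{y-x}=\sum_{j\ge0}\frac{f^{(j+1)}(x)}{(j+1)!}(y-x)^j.$$
The definitions of the two laws give
$$(1+t)\bigl(\mathbb Ef(V)-\mathbb Ef(U)\bigr)=\Lambda(q)-\int q\,d\tau.$$

The terms with $j\le D$ contribute zero to the right side. The sum $q_{>D}$ of the remaining terms satisfies
$$\max\bigl\{\|q_{>D}\|_I,\|q_{>D}'\|_I\bigr\}\le2\sum_{j>D}\frac{(2L)^j}{j!}\le2\sum_{j>D}\Bigl(\frac{2eL}j\Bigr)^j\le2^{1-D}.$$
By (5) and the bound on $\|\tau\|$, we obtain $|\mathbb Ef(V)-\mathbb Ef(U)|\le9\kappa v2^{-D}$. This holds for every $g$, which proves the lemma. ∎

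We now prove the theorem. We may assume $s\ge\ln m$. Otherwise, replace $s$ by $\lceil\ln m\rceil$. This does not increase $M(s)$, and the new value of $s\log(2s)/m$ is $O(m^{-1/2})$. Fix $P$, and put
$$\lambda=64s,\qquad L=\lceil\log_2\lambda\rceil,\qquad\eta=L\lambda/m\ge1/m.$$

For $u\in\mathbb R_+^{\mathcal Z}$, let $\bar u=u/\|u\|_1$, with $\bar0=P$. The triangle inequality gives
$$\mathrm{TV}(\bar u,\bar u')\le\|u-u'\|_1/\|u'\|_1\qquad\text{for }u'\ne0.\tag{6}$$

*The perturbed distributions.* Take an infinite IID sequence from $P$ and an independent $m'\sim\mathrm{Poi}(m)$. Let $W_z$ be $\lambda/m$ times the number of occurrences of $z$ among the first $m'$ records. The $W_z$ are independent, with means $\lambda P(z)$ and variances summing to $\lambda^2/m$. If $\hat P_m$ is formed from the first $m$ records, then (6) gives
$$\mathbb E\,\mathrm{TV}(\bar W,\hat P_m)\le\mathbb E|m'-m|/m\le m^{-1/2}.\tag{7}$$

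Apply Lemma B.1 independently to each $W_z$. The resulting vectors satisfy
$$\mathbb E\|U-\lambda P\|_1+\mathbb E\|V-W\|_1\le C\eta\lambda.$$
By Chebyshev's inequality, $\Pr[\|W\|_1<\lambda/2]\le4/m$. Using (6) and Markov's inequality, we conclude that
$$\mathbb E\,\mathrm{TV}(\bar U,P),\quad\mathbb E\,\mathrm{TV}(\bar V,\bar W),\quad\Pr[\|U\|_1<16s],\quad\Pr[\|V\|_1<16s]\quad\text{are all }O(\eta).\tag{8}$$

Let $\xi_U$ and $\xi_V$ be vectors of conditionally independent Poisson counts with means $U$ and $V$. Each has independent coordinates. By the lemma, their laws differ in total variation by at most $CL2^{-L}\lambda^2/m=O(\eta)$.

*Running the estimator.* Let $T$ be an estimator on $s$ records with worst-case risk $M'$. We may assume that it takes values in the range of $F$. Given a count vector, order its records at random and apply $T$ to the first $s$. If there are fewer than $s$, output a fixed value in the range of $F$. Call this estimator $\tilde T$.

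If the counts have means $u$ and total at least $s$, then the first $s$ records are IID from $\bar u$. If $\|u\|_1\ge16s$, the Chernoff bound shows that the total is below $s$ with probability at most $e^{-s}\le1/m$. Therefore (8) and stability give
$$\mathbb E|\tilde T(\xi_U)-F(P)|\le M'+O(\eta),\qquad\mathbb E|\tilde T(\xi_V)-F(\bar W)|\le M'+O(\eta).$$

In the first inequality, $F(P)$ is a constant and the integrand lies in $[0,1]$. We may therefore replace $\xi_U$ by $\xi_V$ at cost $O(\eta)$. Adding the two inequalities and using (7),
$$\mathbb E|F(\hat P_m)-F(P)|\le2M'+O(\eta)+m^{-1/2}.$$
Take the supremum over $P$ and the infimum over $T$. ∎

### B.2 Proof of Theorem 5.3

For multisets of the same size, at most $N$, write $x\sim x'$ if $F(x+y)=F(x'+y)$ for all $y$ of size $N-|x|$. There are at most $2^c$ classes of each size. If $x\sim x'$, then $x+y\sim x'+y$ whenever the sizes remain at most $N$.

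We identify a set of types with the multiset containing each of them once. A set $B$ *spans* a type $i$ if there are $U,V\subseteq B$ with $i+U\sim V$. Every set spans its own members, and enlarging $B$ preserves spanning.

With $O(\log n)$ counts, binary search finds a present type in any given set, or shows that there is none. The server can also set aside known records by subtracting them from later counts. Put $d=2c+1$ and $m=4d$. If $N\le m$, the server finds all the records, so assume $N>m$.

*Step 1: few types are unspanned.* In a list $i_1,\dots,i_{m+1}$ of types, let $E$ be the set of positions whose type is not spanned by the types at the other positions. The types at positions in $E$ are distinct.

Two different subsets of $E$ of equal size cannot be equivalent. If they were, a type belonging to only one of them would be spanned by the others. Hence
$$\frac{2^{|E|}}{|E|+1}\le\binom{|E|}{\lfloor|E|/2\rfloor}\le2^c,$$
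which forces $|E|\le d$. By symmetry, if the list is IID, then $i_{m+1}$ is unspanned by $\{i_1,\dots,i_m\}$ with probability at most $d/(m+1)<1/4$.

*Step 2: finding a spanning set.* Let $u$ be the current dataset. We find a set $B$ of types present in $u$ that spans every type in $u$. Maintain a candidate set $\mathcal Y$ such that every type in $u$ lies in $\mathcal Y$ or is spanned by $B$. Start with $\mathcal Y=\mathcal Z$ and $B=\emptyset$.

Let $\pi(i_1,\dots,i_t)$ be the probability in Step 1 for uniform draws from $\mathcal Y$, conditional on the first $t$ draws. The server can compute it without any counts. An *attempt* chooses $i_1,\dots,i_m$ in turn. Call $i\in\mathcal Y$ a *good* next choice if
$$\pi(i_1,\dots,i_t,i)\le(1+1/m)\,\pi(i_1,\dots,i_t).$$
By Markov's inequality, at least a $1/(m+1)$ fraction of $\mathcal Y$ is good. At each step the server searches for a good type present in $u$.

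- If there is none, it deletes all good types from $\mathcal Y$ and ends the attempt.
- If all $m$ searches succeed, then $\pi(i_1,\dots,i_m)\le e/4<0.7$. The server adds the chosen types to $B$ and deletes all spanned types from $\mathcal Y$. This removes at least 30% of $\mathcal Y$.

The set $\mathcal Y$ becomes empty after $O(c\log n)$ attempts, of which $O(\log n)$ succeed. Thus $|B|\le b$ for a fixed integer $b=O(c\log n)$, and the total cost is $O(c^2\log^2n)$ counts.

*Step 3: the algorithm.* Run Step 2 a total of $b(b+1)$ times, obtaining sets $B_1,B_2,\dots$. After each run, set aside one record of each type in the set found. Let $w=\sum_jB_j$ be the records set aside, and let $u$ be the remainder. If $u$ is empty, the server knows the dataset.

Otherwise, run Step 2 once more to obtain a set $B$ that spans $u$. For each type $i$ spanned by $B$, fix $U_i,V_i\subseteq B$ with $i+U_i\sim V_i$. Put $a_i=V_i-U_i\in\{-1,0,1\}^B$. The server obtains
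$$a(u)=\sum_iu_ia_i$$
from $2|B|$ counts. It then picks any multiset $u'$ of types spanned by $B$ with $a(u')=a(u)$, and outputs $F(w+u')$. The coordinates of each $a_i$ sum to one, so $|u'|=|u|$. The whole procedure uses $O(c^4\log^4n)$ counts.

*Step 4: correctness.* Every type in $B$ was present during each earlier run, so it is spanned by every $B_j$. If $i+U\sim V$ with $U,V\subseteq B_j$, then $B_j\sim i+U+(B_j-V)$. Each $B_j$ is therefore equivalent to a multiset containing any prescribed type of $B$.

Assign $b+1$ of the sets $B_j$ to each type of $B$. This gives $w\sim w'+\rho$ for some multiset $w'$, where $\rho$ consists of $b+1$ copies of each type in $B$. It remains to show $\rho+u\sim\rho+u'$.

The Steinitz lemma [28] states that vectors of norm at most one in a normed space of dimension at most $b$, with sum zero, can be ordered so that all partial sums have norm at most $b$. Apply it in the supremum norm to the vectors $a_i$, one for each record of $u$, and $-a_i$, one for each record of $u'$.

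Process these vectors in the resulting order, using $\rho$ as a stock of records.

- For a record $i$ of $u$, take $U_i$ from the stock, replace $i+U_i$ by $V_i$, and put $V_i$ in the stock.
- For a record $i$ of $u'$, take $V_i$ from the stock, replace it by $i+U_i$, and put $U_i$ in the stock.

The stock always equals $\rho$ plus a partial sum, so it contains every type of $B$. Every replacement is thus possible, and each preserves equivalence. At the end, the stock is again $\rho$, and $u$ has been replaced by $u'$. Hence $F(w+u)=F(w+u')$. ∎

## C Proofs for Section 6

**Proof of Corollary 6.1.** If $\varphi$ is linear, then $F(P_{\rm pool})=\sum_kw_kF(P_k)$, and rounded local values suffice.

Otherwise, let $\ell$ be the linear function that agrees with $\varphi$ on the unit vectors. By homogeneity, some probability vector $q$ has $\gamma:=|\varphi(q)-\ell(q)|>0$. Let $P$ be the product of the uniform distribution on cells with $q$, so that $F(P)=\varphi(q)$.

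The functions $\varphi$ and $\ell$ agree on cells of $\hat P_s$ with at most one record, and $|\varphi(y)-\ell(y)|\le\|y\|_1$ always. The expected fraction of records that share a cell is at most $s/r$. Hence $|\mathbb EF(\hat P_s)-\ell(q)|\le s/r$, and so $R(s)\ge\gamma-s/r$.

Take $s=\lfloor\gamma r/4\rfloor$, which we may assume is positive. Theorem 4.1 with $K=n$ gives $3\gamma/4\le\gamma/2+3\sqrt{c(\gamma/4)/s}$. Rearranging proves the claim. ∎

**Proof of Corollary 6.2.** The learner has at most $n^s$ possible outputs. For every $P$, including $P_{\rm pool}$, one of them has excess at most $\varepsilon$.

Run Algorithm 1 with $m$ doubled, using the tests of $L(f,\cdot)$ for all these outputs $f$ at once. There are at most $n^{2s-1}$ tests, so the proof of Theorem 4.3 applies. The server learns each value $L(f,P_{\rm pool})$ within $2\varepsilon$. The model with the smallest estimate has excess at most $5\varepsilon$. ∎

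**Proof of Corollary 6.3.** Let $s=s_{\rm loc}(\varepsilon)$, $\varepsilon'=\varepsilon/\log_2N$ and $m=\lceil s\ln n/\varepsilon'^2\rceil$. Collect the stream into level-zero lists of $m$ records. Whenever two full lists have the same level, replace them by one list of $m$ records at the next level. As in Appendix A.3, choose it so that its empirical distribution is within $\varepsilon'$ of that of their union in $\|\cdot\|_{\mathcal G}$.

Each record passes through at most $\log_2N$ reductions. Give level $j$ the weight $2^j$. The weighted stored records are then within $\varepsilon$ of the stream in $\|\cdot\|_{\mathcal G}$. By (4), evaluating $\bar F$ on them has error at most $2\varepsilon$. The storage is $O(m\log n\log N)$ bits.

For the converse, let $K=n$ clients hold $s=\lceil9pS/\varepsilon^2\rceil$ records each. They simulate the algorithm by broadcasting its memory state in turn, using $pS$ bits per client. When $K=n$, the proof of Theorem 4.1 uses only inputs of these sizes. It gives $R(s)\le3\varepsilon$. ∎
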